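# On the cost of learning multiclass decision trees by reduction to binary classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting guarantees for logarithmic-depth multiclass trees such as LOMtree assume that every node finds a sufficiently pure and balanced split. The algorithms themselves only train binary classifiers. We give nearly matching bounds on the cost of this reduction. Let $k$ be the number of classes, $\mathcal H$ the class of binary classifiers, and $d=\min\{k,\ln|\mathcal H|\}$. For constant weak-learning advantage and target error, we build an accurate tree whose size and number of calls to a binary classification oracle are $\mathrm{poly}(k)\,e^{O(\sqrt{d\ln k})}$. We also give a polynomial-time reduction that evaluates $d\cdot\mathrm{polylog}(k)$ classifiers per example. On every distribution, its error is within a polylogarithmic factor, plus a small constant, of that of the best logarithmic-depth label tree. Conversely, even when a perfect shallow label tree exists, every tree-building reduction has worst-case cost $e^{\Omega(\sqrt{d\ln k/\ln d})}$. Every reduction with polynomially many calls needs $d/\mathrm{polylog}(k)$ evaluations per example, whatever form its predictor takes.

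**Keywords:** multiclass classification, decision trees, boosting, learning reductions

## 1 Introduction

When the number of classes $k$ is very large, a decision tree offers the prospect of prediction in time logarithmic in $k$. The LOMtree of Choromanska and Langford (2015) grows such a tree from the top, guided by an objective $J$ that rewards pure and balanced splits. Choromanska, Choromanski and Bojarski (2016) proved that splits with large $J$ drive down three entropy-based criteria. Their theorems apply once the splits have been found. Finding one is called the *partition problem*. It differs from binary classification because nobody says which classes should go left. LOMtree treats it heuristically, by alternately assigning classes to sides and training a binary learner.

This paper asks whether binary classification suffices for learning a fast multiclass predictor. The answer is governed by the capacity $d$ of the binary classifiers. One call to a binary learner, with random labels attached to the classes, solves the partition problem up to a factor of order $d$, however many classes there are. We build two end-to-end algorithms on this fact. We then show that no reduction does substantially better. In particular, for rich classes of classifiers, every reduction with polynomially many calls must evaluate $\Omega(k/\ln k)$ classifiers on some problem where $O(\ln k)$ would suffice.

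Other boosting analyses of multiclass trees also assume that good splits are found (Takimoto and Maruoka, 2003; Daumé et al., 2017; Jernite et al., 2017; Majzoubi and Choromanska, 2020). The filter tree (Beygelzimer et al., 2009) reduces to binary classification but takes the hierarchy as given, and a random hierarchy can be very inaccurate (Daniely et al., 2012). Bengio et al. (2010) learn a hierarchy by clustering a confusion matrix, without a guarantee. To our knowledge, the closest results on the partition problem are those of Brieden et al. (2001) and Khot and Naor (2008). They approximate the diameter of a convex body in $\mathbb R^k$, given by an oracle, within the optimal factor $\sqrt{k/\ln k}$. That factor is too large to give trees of sublinear depth.

We borrow random probing directions, and the idea of hiding a long direction behind a ball, from these two papers. The potential in our first algorithm extends the square-root criterion of Kearns and Mansour (1999). Our second algorithm combines confusion matrices with factorized boosting updates (Kégl, 2014), a potential argument familiar from multicalibration (Hébert-Johnson et al., 2018), and recursive balanced cuts (Leighton and Rao, 1999). Section 2 treats a single node. Section 3 states and proves the main results, and Section 4 concludes.

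## 2 Objective function and its optimization by binary classification

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Objective function and oracle

We are given a distribution $\mathcal P$ on a finite set $\mathcal X$, for instance a training sample, with labels $y(x)\in[k]$, where $k\ge2$. Errors are measured under $\mathcal P$, and labels of probability zero are discarded. The class $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ contains the constants and is closed under negation. Let $d\ge1$ be a known upper bound on $\min\{k,\ln|\mathcal H|\}$.

For the distribution at a node, let $\pi_i$ be the probability of label $i$, and put $m_i=\mathbb E[h\mid y=i]$ and $\bar m=\mathbb Eh$. The LOMtree objective is
$$J(h)=2\sum_i\pi_i\,|P(h>0)-P(h>0\mid i)|=\sum_i\pi_i|m_i-\bar m|=\max_{f:[k]\to[-1,1]}\operatorname{Cov}(h,f(y)).\tag{1}$$
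We also use its quadratic version
$$\chi(h)^2=\sum_i\pi_i(m_i-\bar m)^2\ \ge\ J(h)^2 .$$
By Pinsker's inequality, splitting on $h$ reduces the Shannon entropy of the label by at least $\chi(h)^2/2$.

**Definition 1 (Oracle and reduction).** A *binary oracle* receives $w:\mathcal X\to\mathbb R$ and returns some $h\in\mathcal H$ that maximizes the score $\sum_xw(x)h(x)$. A *reduction* is a randomized algorithm that knows $\mathcal X,\mathcal P,y,d$ and accesses $\mathcal H$ only through the oracle. It outputs a deterministic *predictor*, which adaptively evaluates some of the returned classifiers on an example and then names a label.

The oracle minimizes binary error with labels $\operatorname{sign}w(x)$ and importance weights $|w(x)|$, and it may break ties arbitrarily. The batch form of the LOMtree update, which alternates between $f$ and $h$ in (1), fits this model. Every predictor unfolds into a decision tree, and the depth of an example is the number of evaluations made on it.

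### 2.2 Theoretical properties of random class labels

For a number of calls $Q\ge1$, put
$$\kappa=1+\frac{d}{\ln(2Q)}.$$
The first lemma says that a small set cannot score well in a random direction using only short vectors.

**Lemma 2.** Let $\mathcal A=-\mathcal A\subset\mathbb R^k$ be finite, with $\min\{k,\ln|\mathcal A|\}\le d$ and $\rho=\max_{a\in\mathcal A}\|a\|$. Let $g_1,\dots,g_Q$ be independent standard Gaussian vectors, and let $a_j$ be any maximizer of $\langle g_j,a\rangle$ over $\mathcal A$. Then
$$\mathbb E\max_j\|a_j\|^2\ge c\rho^2/\kappa .$$

**Lemma 3.** For any distribution at a node, $Q$ oracle calls yield $h\in\mathcal H$ with
$$\mathbb E\,\chi(h)^2\ge \frac{c}{\kappa}\max_{h'\in\mathcal H}J(h')^2 .$$

The expected entropy reduction therefore loses a factor $O(\kappa)$ against the guarantee for an exact maximizer of $J$. Theorem 8(c) shows that this is tight for $Q\ge d$.

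**Proof of Lemma 2.** Assume $\rho>0$. Let $M=\max_j\|a_j\|$, and let $Z$ be the maximum of $|\langle g_j,a\rangle|/\|a\|$ over all $j$ and all nonzero $a\in\mathcal A$. If $\|a^*\|=\rho$, the symmetry of $\mathcal A$ gives
$$\max_j|\langle g_j,a^*\rangle|\le\max_j\langle g_j,a_j\rangle\le MZ.\tag{2}$$
The left side has mean at least $c\rho\sqrt{\ln(2Q)}$.

A standard normal variable $\xi$ satisfies $\mathbb Ee^{\xi^2/4}=\sqrt2$. Hence $\mathbb Ee^{Z^2/4}\le\sqrt2\,Q|\mathcal A|$. Since $Z\le\max_j\|g_j\|$, we also have $\mathbb Ee^{Z^2/4}\le2^{k/2}Q$. Jensen's inequality gives $\mathbb EZ^2\le4(d+\ln(2Q))$. Now take expectations in (2) and apply Cauchy–Schwarz. ∎

**Proof of Lemma 3.** Put $a(h)_i=\sqrt{\pi_i}\,(m_i-\bar m)$, so that $\|a(h)\|=\chi(h)$. For a Gaussian vector $g$, define $f(i)=g_i/\sqrt{\pi_i}$ on the labels present at the node. Then $\langle g,a(h)\rangle=\operatorname{Cov}(h,f(y))$. This is the score of $h$ for the weights $w(x)=P(x)(f(y(x))-\mathbb Ef)$, where $P$ is the node's distribution. Make $Q$ independent calls of this form, keep the answer with the largest $\chi$, and apply Lemma 2. ∎

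**Remark 4 (VC classes).** In Lemma 2, $|\mathcal A|$ can be replaced by the size of an $\eta$-net of $\mathcal A$, where $\eta=c\rho/\sqrt k$. Defining $Z$ over the net adds at most $2\eta\max_j\|g_j\|$ to the right side of (2), and the mean of this term is at most half that of the left side. Both maps $h\mapsto a(h)$ used in this paper are $\sqrt2$-Lipschitz with respect to the $L_2$ distance at the node. So if $\mathcal H$ has VC dimension $V$, the covering bound $(C/\eta)^{CV}$ of Haussler (1995) allows $d=O(V\ln(2k/\rho))$.

## 3 Main theoretical results

A *label tree* is a binary tree with exactly one leaf for each label. Each internal node has a *router* that sends an example left or right. Let $\mathrm{OPT}_D$ be the least error of a label tree of depth at most $D$ with routers in $\mathcal H$.

**Definition 5 (Weak Hypothesis Assumption).** The assumption holds with advantage $\gamma\in(0,1/2]$ if, for every distribution on $\mathcal X$ under which no label has probability above $1/2$, some $h\in\mathcal H$ has $J(h)\ge2\gamma$.

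This is the inequality assumed by Choromanska et al. (2016), required of fewer distributions. Some restriction is necessary, since $J$ vanishes when only one label is present. The assumption asserts only that good splits exist.

**Theorem 6.** Under the Weak Hypothesis Assumption, let $\varepsilon\in(0,1)$ and $\lambda=\gamma^{-2}\ln(k/\varepsilon)$. A top-down reduction making $Q$ calls per node builds a decision tree over $\mathcal H$ with depth $O(\kappa\lambda)$ and expected error at most $\varepsilon$. For $Q=\lceil e^{\sqrt{d\lambda}}\rceil$, the depth is $O(\lambda+\sqrt{d\lambda})$, and the number of leaves and the total number of calls are at most
$$\exp\big(O(\lambda+\sqrt{d\lambda})\big).$$

The next theorem needs no assumption on the distribution.

**Theorem 7.** Let $D\ge\lceil\log_2k\rceil$, $Q\ge1$ and $\varepsilon\in(0,1)$. For some $N=O(\kappa D^2\varepsilon^{-2}\ln^5k)$, there is a reduction that makes at most $kNQ$ calls, runs in time polynomial in $|\mathcal X|,k,N,Q$, and outputs a label tree of depth $O(\ln k)$. Each router is a function of at most $N$ classifiers from $\mathcal H$, and the expected error is at most
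$$O(D\ln^2k)\cdot\mathrm{OPT}_D+\varepsilon .$$

**Theorem 8.** There are constants $c,C>0$ with the following property. Let $C\ln k\le d\le k$ and $1\le Q\le e^{cd}$, and put
$$\Lambda=\frac{c\,d\ln k}{\ln d\,\ln(dQ)} .$$
For every reduction making at most $Q$ calls in total, there is a problem with at most $k$ labels and $\ln|\mathcal H|\le d$, and an oracle for it, such that (a) holds, and (b) and (c) hold with probability at least $0.9$.

- **(a)** The Weak Hypothesis Assumption holds with $\gamma=1/8$. Moreover, a label tree of depth at most $25\ln k$ with routers in $\mathcal H$ has zero error.
- **(b)** Every predictor built from the returned classifiers that has error at most $1/2$ makes at least $\Lambda$ evaluations on average. As a decision tree, it has at least $e^\Lambda$ leaves.
- **(c)** No returned classifier reduces the entropy at the root by more than $C\ln(dQ)/d$.

To compare the bounds, fix $\gamma\le1/8$ and a small $\varepsilon$, and let $C\ln k\le d\le k$. Define the cost of building a decision tree over $\mathcal H$ as its number of leaves plus the number of calls. Theorems 6 and 8 place the optimal worst-case cost between
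$$\exp\Big(c\sqrt{d\ln k/\ln d}\Big)\qquad\text{and}\qquad\exp\Big(O\big(\sqrt{d\ln k}\big)\Big).$$
Exhaustive search over classifiers or class partitions is exponential in $d$. With an oracle that maximizes $J$, the proof of Theorem 6 would give cost $\mathrm{poly}(k)$.

For general predictors, suppose that a perfect label tree of logarithmic depth exists and that $\mathrm{poly}(k)$ calls are allowed. Theorem 7 with $Q=1$ and Theorem 8 show that the optimal number of evaluations is $d$, up to factors polylogarithmic in $k$.

The two algorithms differ in what they make fast. In Theorem 6, prediction requires only constant work per evaluation. In Theorem 7, combining the classifier outputs takes a further $O(kN)$ arithmetic operations, or a table with $2^N$ entries at each node.

### 3.1 Properties of the potential functions

**The square-root potential.** At a node, let $v_i$ be the square root of the probability that an example has label $i$ and reaches the node. Put $\Phi=\sum_{i<l}v_iv_l$.

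**Lemma 9.** At a node containing at least two labels, the classes can be reweighted so that no label has probability above $1/2$ and the children created by any $h$ satisfy
$$\Phi_{\rm left}+\Phi_{\rm right}\le\big(1-\chi(h)^2/8\big)\Phi,$$
where $\chi$ is computed under the reweighted distribution.

**Proof.** Let $j$ maximize $v_j$, and put $U=\sum_iv_i$ and $S=U-v_j$. Give class $i$ a weight proportional to $v_i'$, where $v'_j=\min\{v_j,S\}$ and $v'_i=v_i$ for $i\ne j$. Keep the distribution within each class, so the means $m_i$ do not change. Since $v_i'\le v_j'\le S$, no label has probability above $1/2$.

For $\alpha,\beta\in[0,1]$ we have
$$\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}\le\sqrt{1-(\alpha-\beta)^2}\le1-(\alpha-\beta)^2/2 .$$
Apply this with $\alpha=(1+m_i)/2$ and $\beta=(1+m_l)/2$. The potential drops by at least one eighth of
$$\sum_{i<l}v_iv_l(m_i-m_l)^2=U\min_z\sum_iv_i(m_i-z)^2\ge U\min_z\sum_iv'_i(m_i-z)^2\ge US\,\chi(h)^2 .$$
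Finally $US\ge\Phi$, because every pair contains an index other than $j$. ∎

**The logarithmic loss and the confusion graph.** Fix a set $K$ of at least two labels. In the next two lemmas, all probabilities are conditional on $y\in K$. A *model* $p(\cdot\mid x)$ is a distribution on $K$ for each $x$, and $\hat y$ denotes a label drawn from it. Define
$$\mu_i=P(y=i)+P(\hat y=i),\qquad a(h)_i=\frac{\mathbb E\big[h(x)(\mathbf 1[y=i]-p(i\mid x))\big]}{\sqrt{\mu_i}},\qquad\rho(p)=\max_{h\in\mathcal H}\|a(h)\| .$$
Since $\sum_i\mu_i=2$, Cauchy–Schwarz gives, for every $h\in\mathcal H$ and $f:K\to[-1,1]$,
$$\big|\mathbb E[h(x)(f(y)-f(\hat y))]\big|\le\sqrt2\,\rho(p).\tag{3}$$

**Lemma 10.** With at most $NQ$ calls one can find a model $p(i\mid x)\propto\exp(\sum_tu_{t,i}h_t(x))$, with at most $N$ terms, such that $\mathbb E\rho(p)^2\le C\kappa\ln k/N$.

**Proof.** Start from the uniform model $p_0$, whose loss $-\mathbb E\ln p_0(y\mid x)$ is at most $\ln k$. For the current model $p_t$, the quantity $\langle g,a(h)\rangle$ is the score of $h$ for the weights
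$$w(x)=P(x)\sum_{i\in K}g_i\big(\mathbf 1[y(x)=i]-p_t(i\mid x)\big)/\sqrt{\mu_i}.$$
By Lemma 2, $Q$ calls give $h_t$ with $\mathbb E[\|a(h_t)\|^2\mid p_t]\ge c\rho(p_t)^2/\kappa$.

Write $a=a(h_t)$. Put $u_i=a_i/(2\sqrt{\mu_i})$ and $p_{t+1}(i\mid x)\propto p_t(i\mid x)e^{u_ih_t(x)}$. Then $|u_i|\le1/2$. Using $e^z\le1+z+z^2$ for $|z|\le1$ and $\ln(1+z)\le z$, the loss changes by
$$-\mathbb E[u_yh_t]+\mathbb E\ln\sum_ip_t(i\mid x)e^{u_ih_t}\le-\sum_iu_i\sqrt{\mu_i}\,a_i+\sum_i\mu_iu_i^2=-\|a\|^2/4 .$$
The loss is nonnegative, so $\sum_{t<N}\mathbb E\rho(p_t)^2\le C\kappa\ln k$. Output $p_t$ for a uniformly random $t\in\{0,\dots,N-1\}$. ∎

The *confusion graph* of $p$ has vertex set $K$ and gives the edge $\{i,l\}$ the weight $P(\{y,\hat y\}=\{i,l\})$. The model may be a poor classifier. Even so, its confusion graph must have a light balanced cut.

**Lemma 11.** Suppose that a label tree of depth at most $D$, with routers $h_v\in\mathcal H$, has error $e_K$ conditional on $y\in K$. Then the confusion graph of any model $p$ has a cut of weight at most $2D(\rho(p)+e_K)$ with at least $|K|/3$ labels on each side.

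**Proof.** Let $B$ be the event that the label tree errs. For an internal node $v$, let $f_v$ equal $1$ on the labels below its right child, $-1$ on those below its left child, and $0$ elsewhere. Apply (3) to the pairs $(h_v,f_v)$ and $(1,|f_v|)$ to obtain
$$\mathbb E\big[\,|f_v(\hat y)|-h_v(x)f_v(\hat y)\,\big]\le\mathbb E\big[\,|f_v(y)|-h_v(x)f_v(y)\,\big]+2\sqrt2\,\rho(p).$$
The integrand on the right is at most $2$ and vanishes outside $B$. The integrand on the left is nonnegative. It equals $2$ if $B$ fails and $v$ is the lowest common ancestor of $y$ and $\hat y$. Hence
$$P\big(\operatorname{lca}(y,\hat y)=v,\ \text{not }B\big)\le e_K+\sqrt2\,\rho(p).$$

Descend from the root, always to a child with the most labels of $K$ below it, until at most $2|K|/3$ remain. At least $|K|/3$ then remain, and they form one side of the cut. If exactly one of $y,\hat y$ is on this side, their lowest common ancestor is one of the at most $D$ nodes passed during the descent. The weight of the cut is therefore at most $e_K+D(e_K+\sqrt2\,\rho(p))$. ∎

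### 3.2 Properties of the hard problem

Fix $k,d,Q$ as in Theorem 8, and put
$$q=\lfloor d/10\rfloor,\quad L=\Big\lfloor\frac{\ln k}{\ln q}\Big\rfloor,\quad r=\lceil24\ln q\rceil,\quad s=\Big\lfloor\sqrt{\frac{q}{2\ln(200QLr)}}\Big\rfloor,\quad\tau=\frac{\sqrt q}{s}.$$
By the choice of the constants in the theorem, $q$ and $s$ exceed any desired absolute constant. Moreover,
$$Lr\le25\ln k,\qquad e^{-\tau^2/2}\le\frac1{200QLr},\qquad s^2\ge\frac{cd}{\ln(dQ)},\qquad L\ge\frac{\ln k}{2\ln d}.\tag{4}$$

The labels are the strings $y\in[q]^L$. Let $\mathcal B_0$ consist of the vectors $\beta\in[-1,1]^q$ whose entries are multiples of $1/s$ and which satisfy $\|\beta\|\le2\tau$. Each $s\beta$ is an integer vector of $\ell_1$-norm at most $2q$, so $|\mathcal B_0|\le2^q\binom{3q}{q}\le16^q$.

A *profile* is a function $b$ on the labels of one of two kinds:

- $b(y)=\beta_{y_j}$, for some $j\in[L]$ and $\beta\in\mathcal B_0$;
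- the indicator that $y$ begins with a given nonempty prefix.

There are at most $L16^q+2k$ profiles.

Let $R=100sQ^2$. An example consists of a label $y$ and one permutation $\varphi_b$ of $[R]$ for each profile $b$. The distribution $\mathcal P$ is uniform. For $i\in[R]$, define
$$h_{b,i}(x)=1\iff\varphi_b(i)\le R(1+b(y))/2 .$$
The threshold is an integer, so for every example
$$\frac1R\sum_{i=1}^Rh_{b,i}(x)=b(y(x)).\tag{5}$$
These classifiers, their negations and the constants are the *decoys*.

For each $j\in[L]$, draw $r$ independent uniform vectors $\sigma\in\{-1,1\}^q$. The classifiers $x\mapsto\pm\sigma_{y_j}$ are the *hidden* classifiers. The class $\mathcal H$ consists of the decoys and the hidden classifiers. Thus
$$\ln|\mathcal H|\le q\ln16+2\ln Q+O(\ln k)\le d .$$

**Lemma 12.** With probability at least $0.99$, statement (a) of Theorem 8 holds.

**Proof.** For a fixed coordinate and two distinct symbols, Hoeffding's inequality shows that fewer than $r/4$ of the vectors separate the symbols with probability at most $e^{-r/8}\le q^{-3}$. A union bound over all coordinates and pairs gives failure probability at most $L/(2q)$. This is below $0.01$ because $d\ge C\ln k$. Assume that there is no failure.

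The $Lr$ hidden classifiers determine the label. Evaluating them in order, and skipping those that do not split the remaining labels, gives a perfect label tree of depth at most $Lr$.

Now take any distribution with no label of probability above $1/2$. Choose a longest prefix, possibly empty, of probability above $3/4$. Its length is $j-1$ for some $j\le L$.

Suppose that an extension of it by one symbol has probability $\alpha\ge1/4$. Then $\alpha\le3/4$, and the indicator $b$ of this extension has $\operatorname{Cov}(b,2b-1)=2\alpha(1-\alpha)\ge3/8$. By (1) and (5), some $h_{b,i}$ has $J\ge3/8$.

Otherwise every value of $y_j$ has probability at most $1/2$, so two independent labels $y,y'$ differ in coordinate $j$ with probability at least $1/2$. By (1), a hidden classifier for this coordinate has $J\ge\operatorname{Var}(\sigma_{y_j})=2P(\sigma_{y_j}\ne\sigma_{y'_j})$. The average of this quantity over the $r$ vectors is at least $1/4$. ∎

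**Lemma 13.** Fix $w:\mathcal X\to\mathbb R$. With probability at least $1-1/(100Q)$, no hidden classifier scores strictly more than the best decoy.

**Proof.** The argument uses the decomposition behind the tail bound of Montgomery-Smith (1990) for Rademacher sums. Fix $j$ and put $W_z=\sum_{x:\,y_j(x)=z}w(x)$. A hidden classifier for coordinate $j$ scores $\pm\langle\sigma,W\rangle$. By (5), for every $\beta\in\mathcal B_0$ some decoy scores at least $\langle\beta,W\rangle$.

If $W$ has at most $\tau^2$ nonzero entries, then $\beta=\operatorname{sign}W$, with $\operatorname{sign}0=0$, lies in $\mathcal B_0$. It achieves $\|W\|_1$, which no $\sigma$ exceeds.

Otherwise, choose $\theta>0$ so that clipping the entries of $W/\theta$ to $[-1,1]$ gives a vector $\beta^*$ of norm exactly $\tau$. Put $W'=W-\theta\beta^*$. Wherever $W'$ is nonzero we have $\beta^*=\operatorname{sign}W'$. Therefore
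$$\langle\beta^*,W\rangle=\|W'\|_1+\theta\tau^2,\qquad|\langle\sigma,W\rangle|\le\|W'\|_1+\theta\,|\langle\sigma,\beta^*\rangle| .$$
Round the entries of $\beta^*$ away from zero to multiples of $1/s$. This increases the norm by at most $\sqrt q/s=\tau$ and does not decrease the inner product with $W$. The rounded vector lies in $\mathcal B_0$.

So $\pm\sigma$ can beat all decoys only if $|\langle\sigma,\beta^*\rangle|>\tau^2$. By Hoeffding's inequality, this has probability at most $2e^{-\tau^2/2}$. Sum over the $Lr$ vectors and use (4). ∎

**Lemma 14.** Let $n=\lfloor s^2/2000\rfloor$. Any decision tree that uses at most $Q$ distinct decoys and has error at most $1/2$ has average depth at least $Ln/6$ and at least $\frac13(4/3)^{Ln/2}$ leaves.

**Proof.** We may assume that the tree uses only classifiers $h_{b,i}$ and repeats none along a path. Replace the at most $Q$ values $\varphi_b(i)$ that it uses by independent uniform elements of $[R]$. This changes their joint law by at most $\binom Q2/R<0.01$ in total variation. In the modified model, the answers are independent given $y$, and a node with profile $b$ has mean answer $b(y)$. The tree is correct with probability at least $0.49$.

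We first treat one coordinate, using a change of measure as in bandit lower bounds (Auer et al., 2002). Fix $j$ and all coordinates of $y$ other than $y_j$. Write $b[z]$ for the value of profile $b$ when $y_j=z$. Call a node *relevant to $j$* if $b[z]$ depends on $z$. Every relevant node satisfies $\sum_zb[z]^2\le4\tau^2$, since $\tau\ge1$.

Run the tree until it reaches a leaf or has answered $n$ relevant nodes. Let $P_z$ be the law of this run when $y_j=z$. Let $P_0$ be its law when the relevant nodes are answered by fair coins. Let $E_z$ be the event that the run queries a relevant node with $|b[z]|>1/2$, or reaches a leaf whose prediction has $j$-th coordinate $z$.

Let $V_z$ be the expectation under $P_0$ of the sum of $b[z]^2$ over the relevant nodes queried. Then
$$\frac1q\sum_zV_z\le\frac{4n\tau^2}q\le\frac1{500},\qquad\frac1q\sum_zP_0(E_z)\le\frac4{500}+\frac1q .$$
Stop the run just before the first relevant node with $|b[z]|>1/2$ is answered. The stopped run still determines $E_z$. Each relevant answer in it contributes $-\frac12\ln(1-b[z]^2)\le b[z]^2$ to $\mathrm{KL}(P_0\|P_z)$, and the other answers contribute nothing. Pinsker's inequality gives $P_z(E_z)\le P_0(E_z)+\sqrt{V_z/2}$. For $q\ge100$ it follows that
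$$\frac1q\sum_zP_z(E_z)\le\frac4{500}+\frac1q+\frac1{\sqrt{1000}}\le0.05 .$$

Call coordinate $j$ *easy* if $E_{y_j}$ occurs. By Markov's inequality, at least $L/2$ coordinates are easy with probability at most $0.1$. So with probability at least $0.39$, the prediction is correct and at least $L/2$ coordinates are not easy. For each such coordinate, the path contains $n$ relevant nodes with $|b(y)|\le1/2$.

A node with $|b(y)|\le1/2$ is relevant to at most one coordinate. This is clear for profiles of the first kind. For a prefix indicator with $b(y)=0$, the coordinate must be the only position where $y$ differs from the prefix. Hence, with probability at least $0.39$, the path contains at least $Ln/2$ nodes with $|b(y)|\le1/2$.

Given $y$, any fixed leaf with such a path is reached with probability at most $(3/4)^{Ln/2}$. This proves the bound on the number of leaves. In the original model, the path has length at least $Ln/2$ with probability at least $0.38$. This proves the bound on the average depth. ∎

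### 3.3 Proof of the main theorems

**Proof of Theorem 6.** Grow the tree level by level. At each node containing at least two labels, reweight the classes as in Lemma 9, and split with the classifier that Lemma 3 gives for the reweighted distribution. The Weak Hypothesis Assumption applies to this distribution, so $\mathbb E\chi(h)^2\ge c\gamma^2/\kappa$. All other nodes have $\Phi=0$. Thus each level multiplies the expected sum of $\Phi$ over the leaves by at most $1-c\gamma^2/\kappa$.

At the root, $\Phi\le\sum_{i<l}(v_i^2+v_l^2)/2\le k$. A leaf that predicts its most likely label $j$ contributes $\sum_{i\ne j}v_i^2\le\sum_{i\ne j}v_iv_j\le\Phi$ to the error. Hence $\lceil C\kappa\lambda\rceil$ levels give expected error at most $\varepsilon$. They use at most $Q\,2^{\lceil C\kappa\lambda\rceil}$ calls. For the stated $Q$ we have $\kappa\lambda\le\lambda+\sqrt{d\lambda}$. ∎

**Proof of Theorem 7.** We use the following theorem of Leighton and Rao (1999). Given a graph on $n\ge2$ vertices with nonnegative edge weights, one can find in polynomial time a cut with at least $n/4$ vertices on each side. Its weight is $O(\ln n)$ times the least weight of a cut with at least $n/3$ vertices on each side.

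Start with the set of all labels. At a node with label set $K$, where $|K|\ge2$, proceed as follows.

1. Fit a model $p_K$ by Lemma 10, using all examples with labels in $K$.
2. Split $K$ by applying the Leighton–Rao algorithm to the confusion graph of $p_K$.
3. Let the router send $x$ to a side that has probability at least $1/2$ under $p_K(\cdot\mid x)$.
4. Recurse on both sides.

The tree has at most $k-1$ internal nodes and depth $O(\ln k)$. This gives the bounds on calls and time.

If the router sends $x$ away from its label, then $\hat y$ falls on the wrong side with probability at least $1/2$. So the router's error, conditional on $y\in K$, is at most twice the weight of the cut. Apply Lemma 11 with a label tree attaining $\mathrm{OPT}_D$. The router's conditional error is then at most $CD\ln k\,(\rho(p_K)+e_K)$.

An example is misclassified only if some router on the path to its label errs. The sets $K$ at one depth are disjoint, so over these sets $\sum_KP(y\in K)\le1$ and $\sum_KP(y\in K)\,e_K\le\mathrm{OPT}_D$. Sum over the depths, applying Lemma 10 conditionally on the earlier choices. The expected error is at most
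$$CD\ln^2k\,\Big(\mathrm{OPT}_D+\sqrt{\kappa\ln k/N}\Big).$$
A suitable $N=O(\kappa D^2\varepsilon^{-2}\ln^5k)$ completes the proof. ∎

**Proof of Theorem 8.** Use the problem of Section 3.2. The oracle returns a best decoy, chosen by a fixed rule, unless a hidden classifier scores strictly more. In that case it returns a best hidden classifier. It is thus an exact oracle for $\mathcal H$.

First run the reduction with an oracle that always returns the best decoy. Neither the decoys nor $\mathcal X,\mathcal P,y$ depend on the hidden vectors, so the queries in this run are independent of them. By Lemma 13, with probability at least $0.99$ the true oracle answers all of these queries in the same way. The true run then coincides with this one and returns only decoys.

Combine this with Lemma 12 and average over the hidden vectors. Some fixed choice of them satisfies (a) and makes the reduction receive only decoys with probability at least $0.98$. On this event, (b) follows from Lemma 14 and (4).

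For (c), the entropy reduction of a decoy with profile $b$ is its mutual information with $y$. This is at most the average divergence of its answer given $y$ from a fair coin, and hence at most $\mathbb E\,b(y)^2\le4\tau^2/q=4/s^2$. Now apply (4). ∎

## 4 Conclusions

Binary classification can replace the maximization of the LOMtree objective, at a price set by the capacity of the binary classifiers. For trees with one classifier per node, the optimal training cost is exponential in roughly $\sqrt{d\ln k}$. With polynomially many calls, about $d$ evaluations per example are necessary and sufficient to compete with a shallow label tree.

Three questions remain open. The first is to close the factor $\sqrt{\ln d}$ between the two exponents for trees, and to find the right dependence on $\gamma$. The second is whether the routers of Theorem 7 can be evaluated with arithmetic sublinear in $k$ while training stays polynomial. The third concerns specific classes such as linear classifiers, since Theorem 8 does not constrain algorithms that use the structure of $\mathcal H$ directly.
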